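# A square-root law for ranking independent discrete tests under a common concave alternative

Claude

*Autonomous unpublished manuscript*

**Summary:** A randomized multiple testing procedure for discrete data can be made non-random by ranking the tests by their conditional rejection probabilities, called marginal critical functions (MCFs), and keeping the expected number of rejections. Dai, Lin, Li and Wang (2019) showed that this asymptotically preserves the false discovery rate (FDR) level $\alpha$ under a heterogeneity condition. We show that their condition holds only when discreteness vanishes in the limit, and we determine what is guaranteed without it. Consider independent tests from a two-component mixture with a common concave alternative distribution, and suppose that a positive fraction of them is rejected. The worst-case asymptotic FDR of MCF ranking is then exactly $\sqrt\alpha$, and no monotone ranking fixed in advance has a smaller worst case. Both results extend, with an exact constant, to alternatives that differ by a bounded factor. Under the common alternative, the loss can be avoided by using the observed tests jointly. We give a non-randomized procedure with the same number of rejections whose posterior expected number of false discoveries is, on every data set, at most that of the randomized procedure plus a term logarithmic in the $p$-value spacings.

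**Keywords:** Discrete $p$-value; False discovery rate; Marginal critical function; Minimax ranking; Multiple testing; Randomized test

## 1. Introduction

A sequencing experiment may call for millions of Fisher or binomial tests, each based on a few dozen reads. Each test has only a few attainable $p$-values, and these depend on its coverage. A common threshold therefore falls between two attainable values for almost every test. The treatment of these borderline outcomes matters: in the methylation study of Dai et al. (2019), accounting for discreteness increased the number of discoveries by up to 44%.

Let $R$ of $m$ hypotheses be rejected, $V$ of them falsely. The false discovery proportion is $\mathrm{FDP}=V/\max(R,1)$, and its expectation is the FDR (Benjamini and Hochberg, 1995). Conditioning on $R>0$ gives the positive FDR (Storey, 2002). In our asymptotic FDR results $\Pr(R>0)\to1$, so they apply to both rates.

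Several approaches to discreteness exist. Gilbert (2005), Heyse (2011) and Döhler et al. (2018) use the known null distributions to enlarge the critical values, and the last paper proves finite-sample FDR bounds for heterogeneous tests. Heller and Gur (2011) and Chen and Sarkar (2020) study mid $p$-values. Habiger (2015) uses randomized $p$-values, which are exactly uniform under the null but give random decisions. Habiger and Rudra (2026) reduce this randomness by refining the outcomes within each test. Geyer and Meeden (2005) and Kulinskaya and Lewin (2009) report the conditional rejection probability, the MCF, in place of a decision. Dai et al. (2019) convert MCFs into decisions by rejecting the tests with the largest values until the expected randomized count is reached. Their FDR theorem assumes that the pooled distribution function of the MCF values is asymptotically linear on $(0,1)$. We know of no FDR bound for their procedure without this assumption.

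In this paper we ask what error rate is guaranteed when a ranking is cut at the randomized count. We first show that the linearity assumption forces the tests to be asymptotically continuous. We then consider independent tests with a common concave alternative and a non-vanishing proportion of rejections. For these the exact worst case is $\sqrt\alpha$, so a nominal FDR of 0.05 can become 0.22. The loss is not a defect of the MCF in particular. Every monotone ranking fixed in advance, including those by raw and mid $p$-values, loses at least as much. Finally, in the same model, we remove the loss by moving rejection probability only between tests whose order is the same under every concave alternative. The resulting procedure does not estimate the alternative, and it can make order $m$ fewer false discoveries than randomization.

Section 2 defines the procedures and Section 3 states the results. Section 4 works out an example with exact binomial tests, and Section 5 discusses limitations. The proofs are in Appendices A–D.

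## 2. Methods

The $p$-value $P_i$ of test $i$ takes values in a known finite set $\mathcal P_i\subset(0,1]$ containing 1. Let $\Delta_i=0$ if the $i$th null hypothesis is true and $\Delta_i=1$ otherwise. Throughout, the pairs $(\Delta_i,P_i)$ are independent, $\Pr(\Delta_i=0)=\pi_0=1-\pi_1\in(0,1)$, and for $p\in\mathcal P_i$,

$$\Pr(P_i\le p\mid\Delta_i=0)=p,\qquad \Pr(P_i\le p\mid\Delta_i=1)=H_{i}(p).\tag{1}$$

The supports and alternatives may change with $m$.

The *cells* of test $i$ are the intervals $(a,b]$ between consecutive points of $\{0\}\cup\mathcal P_i$. The observed $p$-value $p_i$ determines the observed cell $C_i=(p_i^-,p_i]$. Its width is $h_i$, and its midpoint $\bar p_i$ is the mid $p$-value. The randomized $p$-value is a uniform draw from $C_i$. *Habiger's method* rejects when this draw is at most a threshold $\lambda$.

**DEFINITION 1:** The MCF of a cell $C=(a,b]$ at threshold $\lambda$ is

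$$r(C,\lambda)=\int_0^1 1\{(1-\theta)a+\theta b\le\lambda\}\,d\theta=\min\Big\{1,\frac{(\lambda-a)_+}{b-a}\Big\}.$$

We write $r_i(\lambda)=r(C_i,\lambda)$. The cell *straddles* $\lambda$ if $a<\lambda<b$.

Two immediate properties are

$$\mathbb E\{r_i(\lambda)\mid\Delta_i=0\}=\lambda,\qquad r((a,b],\lambda)\le\lambda/b.\tag{2}$$

When $u(\lambda)=\lim m^{-1}\sum_i\mathbb E\,r_i(\lambda)$ exists, the *oracle threshold* at level $\alpha\in(0,1)$ is

$$\lambda^*=\sup\{\lambda\in[0,1]:\pi_0\lambda\le\alpha u(\lambda)\}.$$

The *plug-in threshold* replaces $u(\lambda)$ by $m^{-1}\sum_i r_i(\lambda)$ and $\pi_0$ by $\hat\pi_0=2m^{-1}\sum_i\{1-r_i(1/2)\}$. This is the threshold of Dai et al. with their Monte Carlo averages computed exactly.

We allow any threshold $\hat\lambda$ that is a function of the $p$-values. Put $r_i=r_i(\hat\lambda)$ and $\hat R=\sum_i r_i$. Given the data, $\hat R$ is the expected number of rejections of Habiger's method at $\hat\lambda$.

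Cells have a natural partial order: $(a,b]\preceq(a',b']$ if $a\le a'$ and $b\le b'$. Two cells are incomparable exactly when one lies strictly inside the other at both ends.

**DEFINITION 2:** A *fixed ranking* assigns to each pair $(\lambda,\alpha)$ a total order on all intervals $(a,b]\subset(0,1]$ that extends $\preceq$. Its *ranking procedure* sorts the observed cells by the order at $(\hat\lambda,\alpha)$, with identical cells sorted by index, and rejects the first $\lfloor\hat R\rfloor$ tests.

The *raw ranking* sorts by $b$ and then by $a$. The *MCF ranking* sorts by decreasing $r(C,\lambda)$ and breaks ties by the raw ranking. The rule of Dai et al. is the MCF ranking procedure, except that it drops a whole class of tied MCF values when the cut would split it.

Our alternative to a fixed ranking is the following.

**Algorithm 1: MCF transport procedure**

**Step 1:** Reject every test with $r_i=1$ and retain every test with $r_i=0$. Let $B$ be the set of remaining tests.

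**Step 2:** Choose $y_{ij}\ge0$, for $i,j\in B$ with $C_i\preceq C_j$, to minimize $\sum_{i\in B}x_i\bar p_i$ subject to

$$\sum_i y_{ij}=r_j,\qquad x_i:=\sum_j y_{ij}\le1 .$$

Reject test $i$ if $x_i=1$ and retain it if $x_i=0$.

**Step 3:** List the undecided tests $i_1,\dots,i_n$ by increasing width, with ties sorted by index. Put $s_k=x_{i_1}+\dots+x_{i_k}$ and $s_0=0$. Reject test $i_k$ if and only if $\lfloor s_k\rfloor>\lfloor s_{k-1}\rfloor$.

In Step 2, $y_{ij}$ is the rejection probability passed from test $j$ to test $i$. This linear program is feasible, since $y_{jj}=r_j$ is allowed. If it has several solutions, we take the lexicographically smallest. Step 3 is systematic sampling (Madow, 1949) with a fixed start.

## 3. Theoretical Results

### 3.1 Scope of the heterogeneity condition

Call the tests *flat at* $\lambda$ if the average null distribution function of $r_1(\lambda),\dots,r_m(\lambda)$ converges on $(0,1)$ to an affine function. Condition 3.1 of Dai et al. requires this at every $\lambda\in(0,1)$. Let

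$$M_m(\lambda)=\frac1m\sum_i\Pr\{r_i(\lambda)\ge1/2\mid\Delta_i=0\},$$

and let $d_i(t)$ be the distance from $t$ to $\{0\}\cup\mathcal P_i$. The following result is proved in Appendix A.

**THEOREM 1:** *Under model (1), for every $m$ and $t\in[0,1]$,*

$$\int_0^t\{\lambda-M_m(\lambda)\}\,d\lambda=\frac1{2m}\sum_{i=1}^m d_i(t)^2.\tag{3}$$

*Suppose that the tests are flat at almost every $\lambda\in(0,t_0)$, where $t_0\le 1$. Then for each $t\in(0,t_0)$, the width of the cell containing $t$, averaged over the $m$ tests, tends to zero.*

Flatness at all thresholds thus makes the pooled null law of the *raw* $p$-values asymptotically uniform. It fails whenever a non-vanishing fraction of the tests have at most $K$ support points, for a fixed $K$, because each such test has $\int_0^1d_i^2\ge1/(12K^2)$. This includes Poisson coverage with a fixed mean. Flatness at a single threshold is not excluded.

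The function $M_m$ is the pooled null distribution function of the mid $p$-values. Identity (3) is therefore an exact form of their known convex ordering (Hwang and Yang, 2001; Rubin-Delanchy et al., 2019).

### 3.2 Asymptotic upper bound of the FDR

We now place no condition on the supports.

**CONDITION A($\kappa$):** For a constant $\kappa\ge1$, there is a concave distribution function $F$ on $[0,1]$ with $F(0)=0$ such that $F(p)/\kappa\le H_i(p)\le F(p)$ for all $i$ and all $p\in\mathcal P_i$.

Condition A(1) is the *common concave alternative*. It says that a non-null test reports the cell containing a latent $p$-value with distribution $F$. Larger $\kappa$ lets power vary between tests, for instance with coverage.

**CONDITION B:** For some $c>0$, $\Pr(\hat R\ge cm)\to1$ and $m\pi_0\hat\lambda/\hat R\le\alpha+o_P(1)$.

The oracle threshold satisfies Condition B whenever it is positive. The plug-in threshold satisfies it whenever its first part holds, because $\hat\pi_0\ge\pi_0-o_P(1)$.

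Let $\phi_\kappa(\alpha)$ be the unique root in $(0,1)$ of

$$\phi^2=\alpha\{\phi+\kappa(1-\phi)\}.\tag{4}$$

Then $\phi_1(\alpha)=\sqrt\alpha$ and $\sqrt\alpha\le\phi_\kappa(\alpha)\le\sqrt{\kappa\alpha}$. The next theorem is proved in Appendix B.

**THEOREM 2:** *Under model (1) and Conditions A($\kappa$) and B, the MCF ranking procedure and the raw ranking procedure both satisfy*

$$\mathrm{FDP}\le\phi_\kappa(\alpha)+o_P(1),\qquad\limsup_{m\to\infty}\mathrm{FDR}\le\phi_\kappa(\alpha).$$

*The same holds if either ranking is cut at any data-dependent $R$ with $\#\{i:p_i\le\hat\lambda\}\le R\le\hat R$ and $\Pr(R\ge c'm)\to1$ for some $c'>0$.*

The last sentence covers the tie rule of Dai et al. whenever that rule makes order $m$ rejections.

The square root comes from two competing bounds. Take $\kappa=1$, and let $g$ be the ratio of non-null to null mass below the largest $p$-value that the cut can admit. If $g$ is large, the rejections are reliable in themselves, and the FDP is at most about $1/(1+g)$. If $g$ is small, rounding MCFs down loses few true discoveries. Few false ones are then needed to restore the count, and the FDP is at most about $\alpha(1+g)$. The product of the two bounds is $\alpha$.

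### 3.3 A matching lower bound for every fixed ranking

One might hope that a better score than the MCF would lower the bound. The next theorem, proved in Appendix C, rules this out.

**THEOREM 3:** *Fix $\alpha\in(0,1)$, $\kappa\ge1$, $0<\phi<\phi_\kappa(\alpha)$ and any fixed ranking. There is a sequence of problems satisfying (1) and Condition A($\kappa$), with three support points per test and $\lambda^*>0$, in which the ranking procedure with $\hat\lambda=\lambda^*$ has*

$$\liminf_{m\to\infty}\mathrm{FDR}\ge\phi .$$

*The same conclusion holds for the MCF ranking with the tie rule of Dai et al.*

By Theorems 2 and 3, $\phi_\kappa(\alpha)$ is the minimax asymptotic FDR of fixed rankings under Conditions A($\kappa$) and B, and the MCF ranking attains it. Since $\phi_\kappa(\alpha)\to1$ as $\kappa\to\infty$, no bound below 1 is possible without some link between the alternatives.

### 3.4 Comparison of the transport procedure with Habiger's method

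Let $V$ and $T$ be the numbers of false and true discoveries of Algorithm 1. Let $\tilde V$ and $\tilde T$ be those of Habiger's method at the same threshold. Define two observable quantities,

$$W=\sum_{i\in B}(r_i-x_i)\bar p_i\ge0,\qquad\Lambda=\tfrac14\log(h_{i_n}/h_{i_1}),$$

with $\Lambda=0$ if no test reaches Step 3. The following theorem is proved in Appendix D.

**THEOREM 4:** *Assume model (1) and Condition A(1).*

*(a) Algorithm 1 rejects exactly $\lfloor\hat R\rfloor$ tests, including all with $p_i\le\hat\lambda$. If it rejects test $j$, it rejects every test $i$ with $C_i\preceq C_j$ and $C_i\ne C_j$.*

*(b) For every $m$ and every data set there is a gain $\Gamma\ge0$ such that*

$$\mathbb E(V\mid\text{data})\le\mathbb E(\tilde V\mid\text{data})-\Gamma+\Lambda,$$

$$\mathbb E(T\mid\text{data})\ge\mathbb E(\tilde T\mid\text{data})+\Gamma-\Lambda-1.$$

*(c) If $\hat\lambda>0$ and $F(t)+\gamma t^2/2$ is concave for some $\gamma>0$, then $\Gamma\ge\pi_0\pi_1\gamma\{\hat\lambda/F(\hat\lambda)\}^2W$. Moreover, if $I,J\subset B$ satisfy $C_i\preceq C_j$ and $\bar p_j-\bar p_i\ge d>0$ for all $i\in I$ and $j\in J$, then*

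$$W\ge d\min\Big\{\sum_{i\in I}(1-r_i),\sum_{j\in J}r_j\Big\}.$$

*(d) If Condition B holds and all cell widths are at least $e^{-o(m)}$, then $\limsup_{m\to\infty}\mathrm{FDR}\le\alpha$.*

Part (b) holds for one rejection set simultaneously over all $\pi_0$ and all concave $F$. The cost $\Lambda$ depends only on a ratio of widths. A ratio of $10^4$ gives $\Lambda\approx2.3$, however many tests there are. In contrast, under the curvature assumption in (c), the gain is of order $m$ when the two sums are of order $m$ and $d$ and $\hat\lambda$ stay away from zero. The alternatives $F(t)=t^\theta$, $0<\theta<1$, satisfy that assumption with $\gamma=\theta(1-\theta)$.

Theorem 4 also gives a checkable replacement for flatness. Suppose that the observed straddling cells are pairwise comparable. Then $\Lambda=0$, and by (a) Algorithm 1 agrees with the MCF ranking procedure up to the choice among identical cells. If this event has probability tending to one, MCF ranking controls the FDR asymptotically under Conditions A(1) and B. In this model, its failures are due to nested cells.

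## 4. An example with exact binomial tests

The inflation also occurs with standard tests. Consider two-sided binomial tests of success probability $1/2$. Half of the tests have 11 trials, a quarter have 6, and a quarter have 5. Take $\pi_0=0.9$ and $\alpha=0.05$, and let every non-null have success probability 1. Condition A(1) holds with $F(t)=\min(1024t,1)$.

For $1/1024\le\lambda\le12/1024$ we have $u(\lambda)=0.05+2.1\lambda$. Since $u$ is concave, $\lambda^*=1/318$ and $u(\lambda^*)=3/53$. The straddling cells are as follows.

| Trials | Cell | MCF | Share of nulls in the cell |
|---|---|---|---|
| 11 | $(1/1024,\,12/1024]$ | 0.202 | 1 |
| 6 | $(0,\,1/32]$ | 0.101 | 9/41 |
| 5 | $(0,\,1/16]$ | 0.050 | 9/25 |

The MCF ranking puts first the cell that contains only nulls. Tests with 11 trials and $p_i\le12/1024$ make up a fraction $283/5120$ of all tests, just below $3/53$. The nulls among them make up $27/5120$ of all tests. The rule of Dai et al. rejects exactly these tests, so its FDR tends to $27/283$. The ranking procedure fills the remaining count from the second cell.

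Algorithm 1 leaves the total rejection probability of the first cell unchanged, because that cell is nested in the other two. It moves all the rejection probability of the third cell to the second. The resulting limits, obtained by direct calculation, are below.

| Procedure | FDR | Power |
|---|---|---|
| Habiger's method | 0.050 | 0.538 |
| MCF ranking, tie rule of Dai et al. | 0.095 | 0.500 |
| MCF ranking, $\lfloor\hat R\rfloor$ rejections | 0.098 | 0.510 |
| Algorithm 1 | 0.045 | 0.540 |

## 5. Conclusion and Discussion

Keeping the rejection count of a randomized procedure need not keep its error rate. For independent tests with a common concave alternative and a positive fraction of rejections, the best asymptotic guarantee of a fixed ranking is $\sqrt\alpha$, and the MCF ranking achieves it. The obstacle is that a fixed ranking must order nested cells without knowing the alternative. Algorithm 1 avoids this choice and recovers the level $\alpha$ under the conditions of Theorem 4.

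Theorem 3 concerns the worst case and does not conflict with the favorable simulations of Dai et al. Theorem 4 requires $\kappa=1$. If only known groups of tests share a concave alternative, Steps 2 and 3 can be run within groups and the inequalities in (b) added over groups. As with any rule that matches the count exactly, tests with identical cells may receive different decisions.

Another route is to estimate $F$ and rank by estimated posterior null probabilities (Efron et al., 2001; Sun and Cai, 2007). This can be more powerful when $F$ is estimated well. Our proof uses these probabilities, but Algorithm 1 does not, which is why its comparison with randomization holds on every data set.

## Appendix A. Proof of Theorem 1

For a cell $C=(a,b]$, we have $r(C,\lambda)\ge1/2$ exactly when $\lambda\ge(a+b)/2$. Direct integration gives

$$(b-a)\int_0^t\big[r(C,\lambda)-1\{r(C,\lambda)\ge1/2\}\big]d\lambda=\tfrac12\min(t-a,b-t)^2\,1\{t\in C\}.$$

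The null probability of $C$ is $b-a$. Summing over the cells of test $i$, using (2), and averaging over $i$ proves (3).

Suppose that the tests are flat at $\lambda$. The limiting law of the MCF is then a mixture of point masses at 0 and 1 and the uniform law. For each of these three laws, the mean equals the mass of $[1/2,1]$. The mean of the mixture is $\lambda$ by (2), so $M_m(\lambda)\to\lambda$. Dominated convergence in (3) now gives $m^{-1}\sum_id_i(t)^2\to0$ for every $t<t_0$.

Fix $t\in(0,t_0)$ and $0<\delta<\min(t,t_0-t)$. Let $(a_i,b_i]$ be the cell of test $i$ containing $t$. If $b_i-a_i>4\delta$, then $d_i(t-\delta)\ge\delta$ or $d_i(t+\delta)\ge\delta$. Hence

$$b_i-a_i\le4\delta+\delta^{-2}\{d_i(t-\delta)^2+d_i(t+\delta)^2\}.$$

Average over $i$, let $m\to\infty$, and then let $\delta\to0$. ∎

## Appendix B. Proof of Theorem 2

Put $Z_i=(p_i^-,p_i,i)$. Let $\mathcal A$ be the class of Boolean combinations of at most seven half-spaces of $\mathbb R^3$, and define

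$$\delta_m=\max_{j=0,1}\sup_{A\in\mathcal A}\Big|\sum_i\big[1\{\Delta_i=j,Z_i\in A\}-\Pr(\Delta_i=j,Z_i\in A)\big]\Big|.$$

**LEMMA 1:** *We have $\mathbb E\,\delta_m=O(\sqrt{m\log m})$. If $\psi$ is a $[0,1]$-valued function whose sets $\{\psi>s\}$ belong to $\mathcal A$, then $\sum_i1\{\Delta_i=j\}\psi(Z_i)$ is within $\delta_m$ of its mean.*

*Proof.* This is the standard Vapnik–Chervonenkis argument. Half-spaces cut at most $(m+1)^4$ subsets from $m$ points, so $\mathcal A$ cuts at most $N=O(m^{28})$. For each $j$, symmetrization bounds the expected supremum by twice the expected maximum of $N$ absolute sums of at most $m$ independent random signs. That expected maximum is at most $\sqrt{2m\log(2N)}$. The second claim follows from $\psi=\int_0^11\{\psi>s\}\,ds$. ∎

The bound is uniform, so we may compute means for fixed sets and functions and then substitute data-dependent ones. In particular, Definition 1 and (2) give

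$$\sum_{i:\Delta_i=0}r_i\le m\pi_0\hat\lambda+\delta_m.\tag{5}$$

We prove the last sentence of Theorem 2, which includes the case $R=\lfloor\hat R\rfloor$. Work on the event $R\ge c'm$, and write $\lambda=\hat\lambda$ and $T=R-V$.

Let $A$ be the set of triples $(a,b,i)$ ranked no later than the last rejected test. Then $A\in\mathcal A$, since two half-spaces describe the comparison of MCF values and five describe the tie-breaking.

For the raw ranking, let $\beta$ be the last rejected $p$-value. For the MCF ranking, let $\tau$ be the last rejected MCF value and put $\beta=\min(1,\lambda/\tau)$. Here $\tau>0$, because $R\le\hat R\le\#\{i:r_i>0\}$. In both cases, (2) and $R\ge\#\{i:p_i\le\lambda\}$ imply:

(i) every $(a,b,i)\in A$ has $b\le\beta$;

(ii) every retained test has $p_i>\lambda$ and $r_i\le\lambda/\max(\beta,p_i)$.

Put $g=\pi_1F(\beta)/(\kappa\pi_0\beta)$.

*First bound.* The ranking extends $\preceq$. For fixed $A$, the event $Z_i\in A$ is therefore $P_i\le t_i$ for some $t_i\in\{0\}\cup\mathcal P_i$, and $t_i\le\beta$ by (i). Condition A($\kappa$) and concavity give $H_i(t_i)\ge t_iF(\beta)/(\kappa\beta)$. So the mean counts $v=\pi_0\sum_it_i$ and $w=\pi_1\sum_iH_i(t_i)$ satisfy $w\ge gv$. Since $|V-v|\le\delta_m$ and $|T-w|\le\delta_m$,

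$$\mathrm{FDP}\le\frac1{1+g}+\frac{3\delta_m}{R}.\tag{6}$$

*Second bound.* Let $\psi(a,b,i)=1\{a<\lambda<b\}\,\lambda/\max(\beta,b)$. Each set $\{\psi>s\}$ with $s>0$ is empty or equal to $\{a<\lambda<b<\lambda/s\}$, so Lemma 1 applies. By (ii),

$$\hat R-T\le\sum_{i:\Delta_i=0}r_i+\sum_{i:\Delta_i=1}\psi(Z_i).$$

Each test has at most one cell $(a,b]$ straddling $\lambda$, and its non-null probability is at most $F(b)$. Also $F(b)/\max(\beta,b)\le F(\beta)/\beta$, by monotonicity if $b\le\beta$ and by concavity otherwise. The mean of the last sum is therefore at most $m\pi_1\lambda F(\beta)/\beta=m\pi_0\lambda\kappa g$. With $\hat\alpha=m\pi_0\lambda/\hat R$, inequality (5) and $R\le\hat R$ give

$$\mathrm{FDP}=1-\frac TR\le\frac{\hat R-T}{\hat R}\le\hat\alpha(1+\kappa g)+\frac{2\delta_m}{R}.\tag{7}$$

*Eliminating $g$.* Let $z=(\mathrm{FDP}-3\delta_m/R)_+$. By (6), $gz\le1-z$. By (7),

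$$z^2\le\hat\alpha(z+\kappa gz)\le\hat\alpha\{z+\kappa(1-z)\}.$$

The function $z^2/\{z+\kappa(1-z)\}$ is continuous and strictly increasing on $[0,1]$, and it equals $\alpha$ at $\phi_\kappa(\alpha)$. Condition B thus gives $z\le\phi_\kappa(\alpha)+o_P(1)$. Finally $\delta_m/R=o_P(1)$ and $\mathrm{FDP}\le1$, which proves both claims. ∎

## Appendix C. Proof of Theorem 3

*Constants.* Choose $z$ with $\max(\phi,\alpha)<z<\phi_\kappa(\alpha)$. By (4), $z(z-\alpha)<\kappa\alpha(1-z)$. Choose $\sigma\in(0,1)$ with

$$\sigma+(1+\sigma)z(z-\alpha)<\kappa\alpha(1-z).\tag{8}$$

Let $b_j=\tfrac12(1+\sigma)^{j-n}$ for $0\le j\le n$, where $n\ge1$ is so large that $(1+8b_0/\alpha)^{-1}>z$. Put

$$\lambda=\frac{\sigma\alpha b_0}{4\kappa},\qquad U=\frac\lambda\alpha<\frac18.$$

Choose $0<\varepsilon<\lambda(z-\phi)$, and let $a_j=\lambda\varepsilon^{j+1}$ and $c_j=(a_j,b_j]$. The cells $c_0\subset\dots\subset c_n$ all straddle $\lambda$. In the given order at $(\lambda,\alpha)$, either some $c_j$ precedes $c_{j+1}$, or by transitivity $c_n$ precedes $c_0$.

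*Common setup.* In each case we use $\lfloor qm\rfloor$ tests of a kind X, and the rest are of a kind Y. Each kind has a bottom, a middle and a top cell, and the middle cell of X precedes that of Y. Since the order extends $\preceq$, both bottom cells precede both middle cells, and these precede both top cells.

Write $S=\pi_1/\pi_0$, and measure limiting counts in units of $m\pi_0$. Let $\rho_X$ and $\rho_Y$ be the non-null distribution functions of the randomized $p$-values. They interpolate the corresponding $H_i$ linearly on $\{0\}\cup\mathcal P_i$. We will choose $S$ and $q$ so that

$$u(\lambda)/\pi_0=\lambda+Sq\rho_X(\lambda)+S(1-q)\rho_Y(\lambda)=U.\tag{9}$$

In both cases $\rho_Y$ will be concave and $\rho_X(t)/t<\rho_X(\lambda)/\lambda$ for all $t>\lambda$. It follows that $\lambda^*=\lambda$, and by the law of large numbers the rejection count tends to $U$.

*Case 1: $c_j$ precedes $c_{j+1}$.* Let $F(t)=\min(t/a_j,1)$. Kind X has support $\{a_j,b_j,1\}$ and $H_i(a_j)=H_i(b_j)=1/\kappa$. Kind Y has support $\{a_{j+1},b_{j+1},1\}$, on which $H_i=F$. Condition A($\kappa$) holds.

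We have $\rho_X(t)/t=1/(\kappa t)$ on $[\lambda,b_j]$, and $\rho_X(t)/t\le1/b_0<1/(\kappa\lambda)$ beyond $b_j$. The function $\rho_Y$ is concave with $\rho_Y(b_{j+1})=1$. Hence $\rho:=\rho_Y(\lambda)\ge\lambda/b_{j+1}\ge\lambda$.

Define $S>0$ and $q\in(0,1)$ by

$$Sq=\kappa(1-z)U,\qquad S(1-q)=(z-\alpha)U/\rho .$$

Then (9) holds. Using $\kappa\lambda\le\sigma b_j$ and (8),

$$\alpha zS\le\kappa\lambda+(1+\sigma)z(z-\alpha)b_j<\kappa\alpha(1-z)b_j.$$

Thus $qb_j=\kappa(1-z)Ub_j/S>zU$. The bottom and middle cells of X together have count $qb_j+Sq/\kappa>U$. With probability tending to one, the procedure therefore stops before the middle cell of Y. Its limiting count of true discoveries is at most

$$Sq/\kappa+S(1-q)\varepsilon\le(1-z)U+\varepsilon U/\lambda .$$

Hence $\liminf\mathrm{FDR}\ge z-\varepsilon/\lambda>\phi$.

*Case 2: $c_n$ precedes $c_0$.* Let $F(t)=\min(t/b_0,1)$ and $q=1/2$. Kind X has support $\{a_n,1/2,1\}$, kind Y has support $\{a_0,b_0,1\}$, and $H_i=F$ on both supports.

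Both $\rho_X$ and $\rho_Y$ are concave. The slope of $\rho_X$ drops strictly at $a_n<\lambda$, so $\rho_X(t)/t$ is strictly decreasing on $[\lambda,1]$. Define $S>0$ by (9). Since $\rho_Y(\lambda)=\lambda/b_0$, we have $S\le2b_0/\alpha$.

The two bottom cells have total count at most $a_0(1+S/b_0)\le3\varepsilon U$. The middle cell of X has width at least $1/4$, so its count is at least $1/8>U$. With probability tending to one, all other rejections come from this cell. Given the data, its tests are independently null, each with probability at least

$$\frac{1/4}{1/4+S}\ge\frac1{1+8b_0/\alpha}>z.$$

Hence $\liminf\mathrm{FDR}\ge(1-3\varepsilon)z\ge z-\varepsilon/\lambda>\phi$.

*The tie rule of Dai et al.* Take $\varepsilon$ so small that also $(1-\varepsilon)(1+\sigma)>1$. Then

$$r(c_0,\lambda)\ge(1-\varepsilon)\lambda/b_0>\lambda/b_1\ge r(c_1,\lambda),$$

so Case 1 applies to the MCF ranking with $j=0$. For large $m$, move the support point $b_0$ of the $i$th test of kind X to $b_0+i/m^2$. No limit changes. The MCF values at the cut are now distinct, so with probability tending to one the tie rule makes the same rejections as the ranking procedure. ∎

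## Appendix D. Proof of Theorem 4

*(a)* Let $i,j\in B$ with $C_i\preceq C_j$ and $C_i\ne C_j$. We claim that

$$x_i=1\quad\text{or}\quad x_j=0.\tag{10}$$

Otherwise, choose $k$ with $y_{jk}>0$. Since $C_i\preceq C_k$, we can shift a small amount from $y_{jk}$ to $y_{ik}$. This preserves the constraints and lowers the objective, because $\bar p_i<\bar p_j$. That contradicts optimality.

The order property follows from (10) and the monotonicity of the MCF in $\preceq$. Step 1 rejects every test with $p_i\le\hat\lambda$. Step 2 preserves $\sum_Br_i$, and Step 3 rejects $\lfloor s_n\rfloor$ tests. The total is therefore $\lfloor\hat R\rfloor$.

*(b)* Put $f_i=F(p_i)-F(p_i^-)$ and $\ell_i=f_i/h_i$. By independence and Condition A(1),

$$\eta_i:=\Pr(\Delta_i=0\mid\text{data})=\frac{\pi_0h_i}{\pi_0h_i+\pi_1f_i}=\frac{\pi_0}{\pi_0+\pi_1\ell_i}.$$

Chord slopes of a concave function do not increase when either endpoint increases. So $C_i\preceq C_j$ implies $\eta_i\le\eta_j$, and

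$$\Gamma:=\sum_{i\in B}(r_i-x_i)\eta_i=\sum_{i,j}y_{ij}(\eta_j-\eta_i)\ge0.$$

By (10), any two cells that reach Step 3 are identical or incomparable. Hence $C_{i_1}\subset\dots\subset C_{i_n}$, and both $h_{i_k}$ and $f_{i_k}$ are nondecreasing in $k$. As a function of $(h,f)$, $\eta$ is decreasing in $f$, and $\partial\eta/\partial\log h=\eta(1-\eta)\le1/4$. Therefore

$$\eta_{i_{k+1}}-\eta_{i_k}\le\tfrac14\log(h_{i_{k+1}}/h_{i_k}).$$

Let $D_i$ indicate rejection by Algorithm 1, and put $e_k=s_k-\lfloor s_k\rfloor\in[0,1)$. Then $D_{i_k}-x_{i_k}=e_{k-1}-e_k$. Summation by parts gives

$$\sum_{k=1}^n(D_{i_k}-x_{i_k})\eta_{i_k}=\sum_{k=1}^{n-1}e_k(\eta_{i_{k+1}}-\eta_{i_k})-e_n\eta_{i_n}\le\Lambda.$$

Thus $\sum_iD_i\eta_i\le\sum_ir_i\eta_i-\Gamma+\Lambda$, which is the first inequality. The second follows because $V+T=\lfloor\hat R\rfloor>\hat R-1$ and $\mathbb E(\tilde V+\tilde T\mid\text{data})=\hat R$.

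*(c)* The chord slope of $F(t)+\gamma t^2/2$ over $C_i$ is $\ell_i+\gamma\bar p_i$. Hence $C_i\preceq C_j$ implies $\ell_i-\ell_j\ge\gamma(\bar p_j-\bar p_i)$.

Put $L=F(\hat\lambda)/\hat\lambda\ge1$. For $i\in B$ we have $(0,\hat\lambda]\preceq C_i$, so $\pi_0+\pi_1\ell_i\le L$. For $i,j\in B$ with $C_i\preceq C_j$, it follows that

$$\eta_j-\eta_i=\frac{\pi_0\pi_1(\ell_i-\ell_j)}{(\pi_0+\pi_1\ell_i)(\pi_0+\pi_1\ell_j)}\ge\frac{\pi_0\pi_1\gamma}{L^2}(\bar p_j-\bar p_i).$$

Multiplying by $y_{ij}$ and summing gives the bound on $\Gamma$.

For the bound on $W$, start from $y_{jj}=r_j$ and move a total mass $\min\{\sum_I(1-r_i),\sum_Jr_j\}$ from $J$ to $I$. This is feasible, and it lowers the objective by at least $d$ per unit of mass. The optimum lowers it at least as much.

*(d)* Taking conditional expectations in (5) gives $\mathbb E(\tilde V\mid\text{data})\le m\pi_0\hat\lambda+\mathbb E(\delta_m\mid\text{data})$. For large $m$, on the event $\hat R\ge cm$, part (b) yields

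$$\mathbb E(\mathrm{FDP}\mid\text{data})\le\frac{m\pi_0\hat\lambda+\mathbb E(\delta_m\mid\text{data})+\Lambda}{\hat R-1}.$$

The width assumption gives $\Lambda=o(m)$, and Lemma 1 gives $\mathbb E(\delta_m\mid\text{data})=o_P(m)$. By Condition B, the right side is at most $\alpha+o_P(1)$. The left side is at most 1, so the claim follows on taking expectations. ∎

## References

Benjamini Y and Hochberg Y (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society, Series B* 57, 289–300.

Chen X and Sarkar SK (2020). On Benjamini–Hochberg procedure applied to mid p-values. *Journal of Statistical Planning and Inference* 205, 34–45.

Dai X, Lin N, Li D, and Wang T (2019). A non-randomized procedure for large-scale heterogeneous multiple discrete testing based on randomized tests. *Biometrics* 75, 638–649.

Döhler S, Durand G, and Roquain E (2018). New FDR bounds for discrete and heterogeneous tests. *Electronic Journal of Statistics* 12, 1867–1900.

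Efron B, Tibshirani R, Storey JD, and Tusher V (2001). Empirical Bayes analysis of a microarray experiment. *Journal of the American Statistical Association* 96, 1151–1160.

Geyer CJ and Meeden GD (2005). Fuzzy and randomized confidence intervals and p-values. *Statistical Science* 20, 358–366.

Gilbert PB (2005). A modified false discovery rate multiple-comparisons procedure for discrete data, applied to human immunodeficiency virus genetics. *Journal of the Royal Statistical Society, Series C* 54, 143–158.

Habiger JD (2015). Multiple test functions and adjusted p-values for test statistics with discrete distributions. *Journal of Statistical Planning and Inference* 167, 1–13.

Habiger JD and Rudra P (2026). Minimally discrete and minimally randomized p-values. arXiv:2602.18656.

Heller R and Gur H (2011). False discovery rate controlling procedures for discrete tests. arXiv:1112.4627.

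Heyse JF (2011). A false discovery rate procedure for categorical data. In *Recent Advances in Biostatistics*, 43–58. World Scientific.

Hwang JTG and Yang MC (2001). An optimality theory for mid p-values in 2×2 contingency tables. *Statistica Sinica* 11, 807–826.

Kulinskaya E and Lewin A (2009). On fuzzy familywise error rate and false discovery rate procedures for discrete distributions. *Biometrika* 96, 201–211.

Madow WG (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20, 333–354.

Rubin-Delanchy P, Heard NA, and Lawson DJ (2019). Meta-analysis of mid-p-values: Some new results based on the convex order. *Journal of the American Statistical Association* 114, 1105–1112.

Storey JD (2002). A direct approach to false discovery rates. *Journal of the Royal Statistical Society, Series B* 64, 479–498.

Sun W and Cai TT (2007). Oracle and adaptive compound decision rules for false discovery rate control. *Journal of the American Statistical Association* 102, 901–912.
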